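# Sums of Squares without New Poles for Bounded Rational Functions

Claude

*Autonomous unpublished manuscript*

ABSTRACT

Jibetean's semi-definite relaxation for minimizing $p/q$ depends on how the fraction is written. We ask whether it converges to the infimum when numerator and denominator are multiplied by increasing odd powers of $q$. Equivalently, we ask which lower bounds are certified by squares of rational functions having no poles other than those of $p/q$. For bounded functions of two variables we determine the limit exactly. A gap is caused precisely by certain real factors of the polynomials $p-\gamma q$, which act as false minimizers. There is no gap, in any degree, if $q$ has at most eight real projective zeros, counting infinitely near ones. With nine zeros there can be one. In any number of variables, allowing the extra denominator $1+|x|^2$ gives convergence for bounded functions, provided the real projective zeros of $q$ are isolated and of monomial type. From three variables on, being isolated is not enough.

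2020 Mathematics Subject Classification: 14P99, 90C22, 90C23, 14J26.
Keywords and Phrases: rational functions, sums of squares, multipliers, rational surfaces, semi-definite programming.

## 1 Introduction

Let $r=p/q$ be a rational function on $\mathbf R^n$, written in lowest terms, with finite infimum $\alpha_{RAT}$. Jibetean [3] showed that one may assume $q\ge0$. She bounded $\alpha_{RAT}$ from below by the largest $\alpha$ for which $p-\alpha q$ is a sum of squares of polynomials. When this bound is not exact a multiplier is needed, and Remark 4.3 of [3] leaves its choice open.

A rational function, unlike a polynomial, comes with a candidate: its own denominator. The same relaxation, applied to the unreduced fraction $pq^{2k-1}/q^{2k}$, is the semi-definite program

$$\alpha_k=\sup\{\alpha \mid q^{2k-1}(p-\alpha q)\text{ is a sum of squares}\},\qquad k\ge1. \tag{1}$$

Its constraint says that $r-\alpha=\sum_i(h_i/q^k)^2$ with polynomials $h_i$. This is Hilbert's 17th problem with no new poles allowed. Clearly $\alpha_1\le\alpha_2\le\dots\le\alpha_{RAT}$. Does $\alpha_\infty=\lim\alpha_k$ equal $\alpha_{RAT}$?

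For $q=1$ the multiplier does nothing, so some hypothesis is needed. We assume that $r$ is bounded. It need not extend continuously to the real zeros of $q$, and these zeros are the source of the difficulty.

Two cases follow from earlier work. If the homogenization of $q$ is positive definite, the answer is yes, by Schmüdgen [13] or Scheiderer [12]. It is also yes if $r$ has only finitely many limit values at the real projective zeros of $q$, by Schweighofer [14].

Other known methods use different certificates. Those of [4] and [7] add a ball constraint. They converge when $p$ and $q$ have no common real zero, and [7] allows finitely many such zeros when $n=2$. In two variables a power of $1+|x|^2$ is always a multiplier [11], at the price of new poles. From three variables on this is false.

The closest work concerns *stubborn* forms, that is, non-negative forms none of whose odd powers is a sum of squares. For ternary forms, [2] gives a sufficient condition for stubbornness by counting infinitely near real zeros. In [1], ternary sextics are settled by blowing up these zeros and applying a Positivstellensatz on weak del Pezzo surfaces. We borrow this strategy, together with the description of rings of bounded functions by completions from [8]. What we add is the determination, in every degree, of all real points of the resulting ring. Some of them may not come from the plane at all.

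For bounded functions of two variables this gives a formula for $\alpha_\infty$, with no further assumption on the degree or the singularities. Section 2 contains the geometric result behind it. Section 3 derives the formula, a criterion for finite convergence, and the bound of eight zeros. For $n\ge3$ we obtain a sufficient condition rather than a formula; it is proved in Section 4. Section 5 gives examples and counterexamples.

## 2 Preliminary result

In Sections 2 and 3 we take $n=2$. We assume that $r=p/q$ is bounded and non-constant, with $p,q$ relatively prime and $q\ge0$. Then $|p|\le cq$ for some constant $c$, so $\deg p\le\deg q=2d$. We homogenize both polynomials in degree $2d$ and keep their names. The two forms are relatively prime and satisfy the same inequality. Varieties are defined over $\mathbf R$, while curves and fibres are taken over $\mathbf C$.

Suppose that $q$ has a real zero in $\mathbf P^2$. Its order there is even, say $2m_1$, and $p$ vanishes to at least that order. Blow up the point and divide $p$ and $q$ by the $2m_1$-th power of the equation of the exceptional curve. The resulting sections still satisfy $|p|\le cq$ at real points. The zero divisor of $q$ is now the strict transform of the original curve, so the two sections have no common component.

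Repeat this as long as $q$ has a real zero. After $s$ steps the two sections have intersection number $4(d^2-m_1^2-\dots-m_s^2)\ge0$, so the process stops. Call the final surface $Y$, and put

$$L=dH-\sum_{i=1}^s m_iE_i,\qquad \delta=\sum_{i=1}^s m_i^2,\qquad L^2=d^2-\delta\ge0 .$$

Here $H$ is the class of a line and the $E_i$ are the total transforms of the exceptional curves. The number $s$ counts the real zeros of $q$, including infinitely near ones. The common zeros of $p$ and $q$ that remain on $Y$ are non-real, and their number with multiplicities is $4L^2$. In particular, $\delta<d^2$ as soon as the forms $p,q$ have one non-real common zero.

Let $D\in|2L|$ be the zero divisor of $q$ on $Y$, and let $V=Y\setminus D$. The function $r$ is regular on $V$, and $V$ contains the compact set $Y(\mathbf R)$. By density,

$$\alpha_{RAT}=\min_{Y(\mathbf R)}r. \tag{2}$$

An irreducible curve $C\subset Y$ will be called *null* if it is disjoint from $D$. Every regular function on $V$ is constant on such a curve. Since $L\cdot C=0$, the Hodge index theorem gives:

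$$C^2<0,\quad\text{or else } L^2=0 \text{ and } C \text{ is numerically proportional to } L. \tag{3}$$

Only real points were blown up, so $C$ and its complex conjugate $\bar C$ have the same class. Hence $C^2<0$ implies $C\cdot\bar C<0$, and so $C=\bar C$.

A *ghost* is a null curve which equals its conjugate but has no real point.

**Theorem 2.1** *Under the assumptions above, let $B$ be the ring of all bounded functions of the form $h/q^k$. Then $B$ is the coordinate ring of a normal affine variety $W$, and there is a proper surjective morphism $\phi:V\to W$ with connected fibres. The real points of $W$ are exactly the images of the real points of $Y$ and the images of the ghosts. Moreover:*

- *if $\delta<d^2$, there are finitely many null curves, and $\phi$ contracts them and is an isomorphism elsewhere;*
- *if $\delta=d^2$, there are real ternary forms $g_0,g_1$ and relatively prime real binary forms $P,Q$ such that*
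$$p=P(g_0,g_1),\quad q=Q(g_0,g_1),\quad \phi=(g_0:g_1),\quad W=\mathbf P^1\setminus\{Q=0\}.$$

**Proof**
We first show that $B$ is the ring of real regular functions on $V$. Such a function is bounded on $Y(\mathbf R)$. It is regular on $\mathbf P^2\setminus\{q=0\}$, so it has the form $h/q^k$.

Conversely, let $h/q^k$ be bounded. Then $\deg h\le2dk$, so in $V$ it can have poles only along exceptional curves. Each of these is a real projective line, and a pole along it would make the function unbounded near a general real point of that line. Hence $h/q^k$ is regular on $V$.

The sections $p,q$ show that $|2L|$ has at most finitely many base points. By a theorem of Zariski, a line bundle with finite base locus on a smooth projective variety has a base-point-free power ([6], Remark 2.1.32). A sufficiently large and divisible multiple $|2NL|$ then defines a morphism $\phi:Y\to X$ onto a normal projective variety, with $\phi_*\mathcal O_Y=\mathcal O_X$ and connected fibres ([6], Theorem 2.1.27). This morphism is defined over $\mathbf R$.

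Let $W$ be the complement in $X$ of the hyperplane given by $q^N$. Then $W$ is affine and $\phi^{-1}(W)=V$, so $\mathbf R[W]=B$. Since $r\in B$, the map $\phi$ is not constant. Each fibre over $W$ is therefore a single point or a connected union of null curves.

Real points and ghosts clearly map to $W(\mathbf R)$. Conversely, let $F$ be the fibre over a real point. It is invariant under conjugation, so if it is a point, that point is real. If $F$ is an irreducible curve, this curve equals its conjugate. If $F$ is reducible, each component $C$ meets another component $C'$. As $L\cdot C'=0$, the curve $C$ is not proportional to $L$. Then $C^2<0$ by (3), and again $C=\bar C$. In all cases $F$ contains a real point or a ghost.

If $L^2>0$, then $X$ is a surface and $\phi$ is birational. The first alternative follows from Zariski's main theorem.

If $L^2=0$, then $X$ is a smooth curve. It is dominated by a rational surface and has a real point, so $X=\mathbf P^1$. Write $\phi=(g_0:g_1)$ and $r=(P/Q)\circ\phi$, with both pairs of forms relatively prime. A common irreducible factor of $P(g_0,g_1)$ and $Q(g_0,g_1)$ would divide $g_0$ and $g_1$. Hence, after scaling $P$ and $Q$, these two forms are $p$ and $q$. Finally, the sections $p,q$ have no common zero on $Y$. Thus $D$ is the polar set of $r$, and $W=\{Q\neq0\}$. □

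## 3 Application to rational optimization problems

Null curves can be recognized by a count. For a form $h$, let $\mu_i(h)$ be the multiplicity of its strict transform at the $i$-th point blown up. This strict transform has intersection number $2\big(d\deg h-\sum m_i\mu_i(h)\big)$ with $D$.

For $\gamma\in\mathbf R$, a *null factor at level $\gamma$* is a real factor $h$ of the form $p-\gamma q$ which is irreducible over $\mathbf C$ and satisfies

$$\sum_{i=1}^s m_i\mu_i(h)=d\deg h. \tag{4}$$

Such an $h$ does not divide $q$. Condition (4) says that the real zeros of $q$ use up the whole Bézout number of $h$ and $q$. Null factors thus correspond to the non-exceptional null curves which equal their conjugates. Put

$$\gamma_*=\inf\{\gamma\in\mathbf R\mid \text{there is a null factor at level }\gamma\},\qquad \inf\emptyset=+\infty .$$

We shall use three known facts. In the first two, $W$ is an affine variety with $W(\mathbf R)$ compact.

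(a) Every element of $\mathbf R[W]$ which is positive on $W(\mathbf R)$ is a sum of squares [13].

(b) An element of $\mathbf R[W]$ is a sum of squares if it is one in the localization at every maximal ideal ([11], Theorem 2.8, whose archimedean hypothesis follows from (a)).

(c) Let $f$ be an element of a local $\mathbf R$-algebra which is non-negative on the real spectrum. If $f$ is a unit, or if the ring is regular of dimension two, then $f$ is a sum of squares ([10], Corollary 2.4 and Theorem 4.8).

By the Artin–Lang theorem, a regular function which is non-negative at the real points of an affine variety meets the positivity hypothesis of (c) in every local ring.

**Theorem 3.1** *Let $p/q$ be a bounded non-constant rational function of two variables, with $p,q$ relatively prime and $q\geq 0$. Then*

$$\alpha_\infty=\min\{\alpha_{RAT},\gamma_*\}.$$

*If $\delta<d^2$, this number is finite. If $\delta=d^2$, then for every $k\ge1$*

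$$\alpha_k=\inf\{P(t)/Q(t)\mid t\in\mathbf P^1(\mathbf R),\ Q(t)\ne0\},$$

*with $P,Q$ as in Theorem 2.1.*

**Proof**
If $r-\alpha=\sum(h_i/q^k)^2$, then every $h_i/q^k$ is bounded, because $r$ is. Hence $\alpha$ is feasible in (1) for some $k$ if and only if $r-\alpha$ is a sum of squares in $B=\mathbf R[W]$.

Let $\beta$ be the infimum of $r$ on $W(\mathbf R)$. Evaluating at the real points of $W$ gives $\alpha_\infty\le\beta$. A ghost is not an exceptional curve, so it comes from a null factor. Conversely, a null factor at level $\gamma$ gives a real point of $W$ at which $r=\gamma$. Theorem 2.1 and (2) therefore give $\beta=\min\{\alpha_{RAT},\gamma_*\}$.

Let $\delta<d^2$. Then $W(\mathbf R)$ is the union of $\phi(Y(\mathbf R))$ and a finite set, so it is compact and $\beta$ is finite. By (a), $r-\alpha$ is a sum of squares in $B$ for every $\alpha<\beta$. Thus $\alpha_\infty=\beta$.

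Let $\delta=d^2$. Then $\beta$ is the stated infimum of $P/Q$. If $\beta=-\infty$ we are done. Otherwise the binary form $Q(P-\beta Q)$ is non-negative, hence a sum of two squares. Substituting $g_0,g_1$ shows that $q(p-\beta q)$ is a sum of two squares. So $\beta$ is feasible already for $k=1$. □

**Theorem 3.2** *In the situation of Theorem 3.1, suppose that $\gamma_*>\alpha_{RAT}$. Then $q^{2k-1}(p-\alpha_{RAT}\,q)$ is a sum of squares for all large $k$.*

**Proof**
The preceding proof covers $\delta=d^2$, so let $\delta<d^2$. The function $f=r-\alpha_{RAT}$ is non-negative on the compact set $W(\mathbf R)$. By (b), it suffices to write $f$ as a sum of squares in the local ring of each closed point $w\in W$.

If $f(w)\ne0$, or if $\phi$ is an isomorphism over $w$, this follows from (c). In the remaining case the fibre $F$ over $w$ is a union of null curves on which $r=\alpha_{RAT}$. By (3) they all equal their conjugates. Since $\gamma_*>\alpha_{RAT}$, they are all exceptional. Being connected, $F$ lies over one real point $\xi\in\mathbf P^2$.

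Dehomogenize near $\xi$. By (c) we can write $p-\alpha_{RAT}\,q=\sum a_i^2$ and $q=\sum b_j^2$ in the local ring of $\mathbf P^2$ at $\xi$. Then

$$f=\sum_{i,j}\Big(\frac{a_ib_j}{q}\Big)^2 .$$

Each $a_ib_j/q$ is bounded at the real points near $\xi$, so it has no pole along an exceptional curve over $\xi$. As $D$ misses $F$, it is regular in a neighbourhood of $F$. Since $\phi$ is proper and $\phi_*\mathcal O_V=\mathcal O_W$, it belongs to the local ring of $w$. □

A null factor at a level below $\alpha_{RAT}$ must define a ghost, by (2). Ghosts turn out to require many real zeros.

**Corollary 3.3** *In the situation of Theorem 3.1, we have $\alpha_\infty=\alpha_{RAT}$ if $s\le8$. The same holds if $s=9$ and $\delta<d^2$.*

**Proof**
Assume that $s\le9$ and that $C$ is a ghost, defined by the real form $h$. We show that $s=9$ and $\delta=d^2$.

The form $h$ has finitely many real zeros, so it does not change sign. Its degree and its successive multiplicities $\mu_i(h)$ are therefore even. The class of $C$ is thus $2N$ for an integral class $N$, and $N^2\le0$ by (3). Also $\deg h\ge4$, because an irreducible conic is smooth and would give $N=H$.

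Let $K$ be the canonical class of $Y$. The adjunction formula gives $4N^2+2K\cdot N\ge-2$. Moreover $N^2+K\cdot N$ is even. It follows that

$$K\cdot N\ge0,\quad\text{with strict inequality if }N^2<0. \tag{5}$$

So far the bound on $s$ has not been used.

Since $K^2=9-s\ge0$, the Riemann–Roch theorem gives an effective divisor in $|-K|$. Its image in the plane is a cubic, so $C$ is not one of its components. Hence $K\cdot N\le0$, and (5) forces $K\cdot N=N^2=0$. The non-zero class $N$ now has square zero and is orthogonal to both $K$ and $L$. The Hodge index theorem excludes $K^2>0$ and $L^2>0$. □

**Remark 3.4** *Suppose that $d\ge3$ and that the real zeros of $q$ are $s<d^2$ non-degenerate zeros in general position. Then $L$ is ample by [5]. There are no null curves, and Theorem 3.2 gives finite convergence.*

**Remark 3.5** *If $q$ is a sum of squares, multiplication by $q$ preserves sums of squares. Even powers of $q$ then give the same limit as the odd powers in (1).*

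## 4 A relaxation in any number of variables

Now let $n$ be arbitrary and put $\theta=1+|x|^2$. As before, we use the same letters for homogenized polynomials.

We call an isolated real projective zero of $q$ *of monomial type* if there are real analytic coordinates $y$ centred at it, and a finite set $\mathcal A\subset\mathbf N^n$, such that in an affine chart near the zero

$$c_1\sum_{a\in\mathcal A}y^{2a}\le q\le c_2\sum_{a\in\mathcal A}y^{2a},\qquad c_1,c_2>0. \tag{6}$$

This holds, for instance, when the initial form of $q$ for some positive weights is positive away from the origin. The order of vanishing is not restricted.

**Theorem 4.1** *Let $q\ge0$ have finitely many real projective zeros, all of monomial type, and let $r=p/q$ be bounded. For every $\alpha<\alpha_{RAT}$, the polynomial $\theta^{2k}q^{2k-1}(p-\alpha q)$ is a sum of squares for all large $k$.*

**Proof**
Let $\deg q=2d$ and $U=\mathbf P^n\setminus\{\theta=0\}$. This variety is affine, and $U(\mathbf R)=\mathbf P^n(\mathbf R)$ is compact. The functions $\hat p=p/\theta^d$ and $\hat q=q/\theta^d$ are regular on $U$.

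Since each zero is isolated, the monomials $y^{2a}$ in (6) include a power of every coordinate. They generate an ideal of finite codimension in the analytic local ring. Hence there is an ideal $I\subset\mathbf R[U]$ which generates these ideals at the real zeros of $q$ and is the unit ideal elsewhere.

Let $Z\to U$ be the normalized blow-up of $I$. The invertible sheaf $I\mathcal O_Z$ is ample over $U$. Over a neighbourhood of each zero, $Z$ is analytically the toric modification defined by the Newton polyhedron of the monomials $y^{2a}$.

The order along a divisor of $Z$ over such a zero is the weighted order for some positive integer weights $w_i$. Apply (6) and $|p|\le cq$ on general real arcs $y_i=\lambda_it^{w_i}$. This shows that $\hat p$ and $\hat q$ have at least the order of $I$ along the divisor. As $Z$ is normal, they are global sections of $I\mathcal O_Z$.

Let $W\subset Z$ be the set where the section $\hat q$ does not vanish. It is affine, and $r\in\mathbf R[W]$. It contains $U\setminus\{q=0\}$, so every element of $\mathbf R[W]$ has the form $h/(\theta q)^k$.

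Every real point of the toric modification is a limit of real points of the torus. Indeed, it is a translate of the distinguished point of its orbit by a real torus element, and that point is the limit of a one-parameter subgroup. Hence $\{x\in\mathbf R^n\mid q(x)\ne0\}$ is dense in $Z(\mathbf R)$.

Near a real point of $Z$ over a zero of $q$, the sheaf $I\mathcal O_Z$ is generated by one monomial $y^{2a}$. By (6) and density, $\hat q/y^{2a}$ is positive at that point. Thus $W(\mathbf R)=Z(\mathbf R)$ is compact, and $r\ge\alpha_{RAT}$ on it. By (a), $r-\alpha$ is a sum of squares in $\mathbf R[W]$. Clearing denominators finishes the proof. □

The factor $q$ cannot be dropped from the multiplier. Let $M$ be the Motzkin form in three variables and take $r=M/(|x|^6+|x|^8)$. The theorem applies, and $\alpha_{RAT}=0$. If $\theta^N(p-\alpha q)$ is a sum of squares, so is its lowest form $M-\alpha|x|^6$. This fails for all $\alpha$ near $0$, because sums of squares of degree six form a closed cone which does not contain $M$.

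## 5 Examples

We refer to [9] for the Motzkin and Robinson forms. Both are non-negative ternary sextics with finitely many real zeros, and neither is a sum of squares. Any such form is irreducible over $\mathbf C$. Indeed, its proper real factors could be taken non-negative of degree at most four, hence sums of squares by Hilbert's theorem. A product of two conjugate cubics is a sum of squares too.

**Example 5.1 (finite convergence).** Take

$$r=\frac{-x^2y^2}{x^4y^2+x^2y^4+1},\qquad \alpha_{RAT}=-\tfrac13 .$$

The relaxation of [3] is infeasible, by Motzkin's argument on the coefficient of $x^2y^2$. The form $q$ has two real zeros, both at infinity, with local equation $u^2+u^4+v^6$. Each needs three blow-ups with $m_i=1$, so $s=6$.

The proof of Corollary 3.3 shows that there is no null factor below level $-\frac13$. At that level, $p-\gamma q=M/3$, and $\sum m_i\mu_i(M)\le12<18$. Only finitely many null curves exist, so $\gamma_*>-\frac13$. By Theorem 3.2, the relaxation (1) is exact for large $k$.

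**Example 5.2 (nine zeros, no bound at all).** Put $f=x^3-x$ and $g=y^3-y$. Robinson's polynomial is

$$R=f^2+g^2+(x^2-1)(y^2-1)(1-x^2-y^2).$$

It has ten real projective zeros, all non-degenerate. They are the eight non-zero points of $\{-1,0,1\}^2$ and the two points at infinity in the directions $(1,\pm1)$. The cubics $f-g$ and $f+g$ vanish at the eight affine zeros, and each vanishes at a different one of the other two. Put

$$q_1=R+(f-g)^2,\qquad q_2=R+(f+g)^2 .$$

Each of these sextics has exactly nine real zeros, all non-degenerate.

The function $r=R/q_1$ takes its values in $[0,1]$, and $s=\delta=d^2=9$. Since $R=P(g_0,g_1)$ is irreducible over $\mathbf C$, the forms $P,Q$ are linear. Theorem 3.1 gives

$$\alpha_k=-\infty\quad\text{for every }k .$$

So the bound $s\le8$ in Corollary 3.3 is sharp.

**Example 5.3 (ten zeros, a wrong finite limit).** Take

$$r=\frac R{q_1}+\frac R{q_2},\qquad p=R(q_1+q_2),\quad q=q_1q_2 .$$

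A common factor of $q_1$ and $q_2$ would divide $q_2-q_1=4fg$, which is a product of real linear factors. This is impossible, since $q_1$ has finitely many real zeros. As $R$ divides neither $q_1$ nor $q_2$, the polynomials $p,q$ are relatively prime.

Near each zero of $R$, at least one of the two summands is a quotient of two functions with a non-degenerate minimum there. That summand stays above a positive constant. Hence $\alpha_{RAT}>0$.

Here $d=6$ and $s=10$, with $m_i=2$ at the eight affine points and $m_i=1$ at the other two. So $\delta=34<36$. The factor $R$ of $p$ satisfies (4):

$$\sum m_i\mu_i(R)=2(8\cdot2+2)=36=d\deg R .$$

Its strict transform $\Gamma$ is therefore a ghost at level $0$. The class of $\Gamma$ is $-2K$. By (3) and (5), every ghost meets $\Gamma$ negatively, and so equals $\Gamma$. Theorem 3.1 now gives

$$\alpha_\infty=0<\alpha_{RAT}.$$

Thus the second statement of Corollary 3.3 does not extend to $s=10$. The function $r^2=p^2/q^2$ has the same ghost at level $0$. By Remark 3.5, no power of its denominator, even or odd, certifies any positive lower bound.

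**Example 5.4 (one isolated zero).** Let $n\ge3$, and regard $R$ and $q_1$ as forms in $x_1,x_2,x_3$. Take

$$p=R,\qquad q=q_1+|x|^8 .$$

Then $0\le p/q\le1$, and the origin is the only real projective zero of $q$. Let $G$ be any polynomial with $G(0)\neq0$. The lowest form of $G^2q^{2k-1}(p-\alpha q)$ is

$$G(0)^2\,q_1^{2k-1}(R-\alpha q_1).$$

By Example 5.2 this is not a sum of squares for any $k$ and $\alpha$, so neither is the whole polynomial. Hence the assumption of monomial type cannot be omitted from Theorem 4.1.

## 6 Conclusions

For a bounded non-constant rational function of two variables, the relaxations of the unreduced fractions $pq^{2k-1}/q^{2k}$ converge to $\min\{\alpha_{RAT},\gamma_*\}$. The relaxations treat a ghost as one more real point, because every function that can occur in a certificate is a real constant on it. No other obstruction to convergence exists in this setting.

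Two matters are not settled here. When $\delta<d^2$ and $\gamma_*\le\alpha_{RAT}$, we have not decided whether the limit is reached at a finite order. For $n\ge3$, Theorem 4.1 gives a sufficient condition for convergence with the multiplier $\theta q$, but we have no general formula for the limit.
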